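# Jamming and Undecidability of the Counter-Free Combinatorial Line Search for Convex Quadratic Problems with Bound Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hungerländer and Rendl globalize the semismooth Newton method for strictly convex quadratic problems with bound constraints by a line search over the breakpoints of a projected path. Their faster variants apply this search to rejected Newton steps and accept any decrease of the objective. They left open whether such updates can follow one another indefinitely, and they limit their number by a counter.

We show that, in exact arithmetic, the counter cannot be dropped. On an explicit problem with six variables, and on all nearby problems, the counter-free method started from the empty active set runs forever and converges to a non-optimal point. We then prove that termination of the counter-free method is undecidable. This holds for one fixed rational Hessian, with a single varying entry of the linear term, and with the empty or the full active set as the start. In particular, even the terminating runs admit no computable bound on their length.

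**Key words.** primal-dual active set methods, semismooth Newton method, combinatorial line search, quadratic programming, jamming, undecidability

## 1 Introduction

Let $Q$ be a symmetric positive definite $n\times n$ matrix and let $q\in\mathbb R^n$. The problem studied here is

$$\min_x\; J(x)\quad\text{subject to}\quad x\ge 0, \tag{1}$$

with

$$J(x)=\tfrac12x^\top Qx+q^\top x. \tag{2}$$

Bounds of the form $x\le b$ are reduced to this case by the substitution $x\mapsto b-x$.

A successful approach to (1) is the primal-dual active set method of Bergounioux et al. [5]. Hintermüller et al. [10] identify it as a semismooth Newton method, and we call it the SN-method. It may cycle, see Ben Gharbia and Gilbert [4] for complementarity problems with a P-matrix and Curtis et al. [7] for problem (1).

Hungerländer and Rendl [11] accept a Newton step only if its projection decreases $J$. They also introduce a *combinatorial line search*, which compares the breakpoints of the projected path towards a Newton point. Their variants MSNa and MSNb apply this search to a rejected Newton step before resorting to a safeguard. On one of their test classes this *combinatorial SN Update* lowers the average number of linear systems from about 311 to 65. It is not covered by their convergence proof. Whether a sequence of consecutive updates of this kind has bounded length is left open in [11, Section 5] and again in observation b) at the end of [11, Section 6]. The implementation interrupts such a sequence after 500 updates.

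Convergence of a descent method to a non-optimal point is known as jamming or zigzagging. The classical example of Wolfe [16] concerns a gradient method and a non-quadratic objective. Bertsekas [6] protects his projected Newton method against zigzagging by enlarging the active set. These results do not decide the question above, where the objective is quadratic, every step aims at the exact minimizer for the current active set, and only breakpoints are admitted as step lengths.

Known lower bounds for related methods concern long finite runs. Dussault et al. [9] show that the Harker–Pang globalization of the SN-method may need $n$ iterations. Disser and Mosis [8] prove exponential lower bounds for Wolfe's minimum-norm-point method and for the Lawson–Hanson algorithm. They also show that it is PSPACE-hard to predict whether Wolfe's method, with its original insertion rule, uses a given point. Undecidability is known for other dynamics connected with optimization, such as learning in games (Andrade et al. [1]) and model predictive control (Löfberg [12]).

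The purpose of this paper is to answer the question of Hungerländer and Rendl in the negative, and to show that no computable criterion describes when the counter can be omitted. All statements refer to exact arithmetic.

- Without the counter, MSNa and MSNb jam on an open set of problems with $n=6$ when started from the empty active set. The same holds with $n=7$ for the full active set (Theorem 5).
- For every recursively enumerable set $E$ there are rational $Q\succ0$ and $q^0$ such that, from either start, the counter-free methods terminate on $q=q^0+2^{-m}e_n$ exactly if $m\in E$. All these problems have the same, strictly complementary, solution. The runs that do not terminate stay a fixed amount above the optimal value (Theorem 10).

In the second construction the active sets repeat periodically, and the computation is carried by the step lengths. Three ingredients come from elsewhere. Simulation of machines by piecewise linear recurrences is standard, see Siegelmann and Sontag [15]. Balaji et al. [3], following Allender et al., remove subtractions from such recurrences by an offset, and we use a variant of this device. Our rescaled iterates move with piecewise constant velocity, a type of dynamics whose computational power was shown by Asarin et al. [2]. The new step is to make the Newton points, multipliers and acceptance tests of a single strictly convex quadratic problem carry out such a simulation.

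Section 2 recalls the method and gives the example with six variables. Section 3 isolates the mechanism behind the example and shows that it survives perturbations. Section 4 contains the proof of undecidability, and Section 5 concludes.

**Notation:** We put $\mathcal N=\{1,\dots,n\}$ and write $x_{\mathcal A}$ for the subvector indexed by $\mathcal A\subseteq\mathcal N$. The projection onto the feasible set is $x_+=\max(x,0)$, and $\alpha(x)=Qx+q$ is the multiplier vector at $x$. The norm is Euclidean and $e_i$ is a unit vector. We freely add constants to $J$.

## 2 The modified SN-method without a counter

A point $x$ solves (1) exactly if $x\ge0$, $\alpha(x)\ge0$ and $x^\top\alpha(x)=0$. For $\mathcal B\subseteq\mathcal N$, the *Newton point* $y=KKT(\mathcal B)$ is the minimizer of $J$ subject to $y_{\mathcal B}=0$. It is characterized by $y_{\mathcal B}=0$ and $\alpha_i(y)=0$ for $i\notin\mathcal B$.

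The method of [11] maintains a configuration $(\mathcal A,x)$ with $x_{\mathcal A}=0$, together with the feasible point $u=x_+$. An iteration forms

$$\mathcal B=\{i\notin\mathcal A: x_i\le0\}\cup\{i\in\mathcal A:\alpha_i(x)\ge0\} \tag{3}$$

and $y=KKT(\mathcal B)$. The segment from $u$ to $y$ and its *breakpoints* are

$$z(t)=u+t(y-u),\qquad t_i=\frac{u_i}{u_i-y_i}\quad\text{for } y_i<0 .$$

Table 1 restates Tables 2–4 of [11] for problem (1). Their parameter $\lambda$ equals $1-t$.

| | Counter-free MSNa and MSNb |
|---|---|
| Start | Given $\mathcal A$, put $x=KKT(\mathcal A)$. |
| Iteration | While $x$ is not optimal, put $u=x_+$, form $\mathcal B$ by (3), compute $y=KKT(\mathcal B)$, and use the first case that succeeds. |
| Case 1 | SN Update: if $J(y_+)<J(u)$, continue with $(\mathcal B,y)$. |
| Case 1a | Combinatorial SN Update: let $t^*$ minimize $J(z(t)_+)$ over the breakpoints. If $J(z(t^*)_+)<J(u)$, continue with $(\mathcal B,z(t^*))$. |
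| Case 1b | Continuous line search (MSNb only). |
| Case 2 | Safeguard Update. |

*Table 1: The methods of [11] with the counter removed.*

None of our runs reaches Case 1b or Case 2. Their details are therefore irrelevant, and "the method" refers to either variant in Table 1. Multiplying $J$ by a positive constant does not change the iterates.

Our runs always select the last breakpoint. This step has a simple form after rescaling.

**Lemma 1.** *Suppose that the Newton point $y$ of an iteration has a negative component. Then $J(z(t))$ is strictly decreasing on $[0,1]$. For every $\tau>0$, the last breakpoint $\bar t$ satisfies*

$$\bar t=\frac{s}{\tau+s},\qquad(\tau+s)\,z(\bar t)=\tau u+sy,\qquad\text{where } s=\max_{i:\,y_i<0}\frac{\tau u_i}{|y_i|}. \tag{4}$$

*Proof.* Rule (3) gives $u_{\mathcal B}=0$. The point $y\ne u$ minimizes the strictly convex function $J$ on this subspace, which proves the first claim. For the second, note that $t_i=s_i/(\tau+s_i)$ with $s_i=\tau u_i/|y_i|$, and that this expression increases with $s_i$. $\square$

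**Example 2.** Let $n=6$ and $2J=p_1^2+\dots+p_6^2$, where

$$\begin{aligned}
p_1&=100-x_3+99x_6,\\
p_2&=100+x_4+101x_6,\\
p_3&=500-5x_1+3x_2+2x_3-2x_4+502x_6,\\
p_4&=200-x_1+x_2+3x_3+x_4+204x_6,\\
p_5&=3000-10(x_1+x_2+x_3+x_4)-x_5+596x_6,\\
p_6&=1+x_6 .
\end{aligned}$$

The linear parts are independent, so $Q\succ0$. We show that, from $\mathcal A=\emptyset$, every iteration is a combinatorial SN Update and the iterates converge to a non-optimal point.

*Newton points.* The multipliers are

$$\begin{aligned}
\alpha_1&=-5p_3-p_4-10p_5, & \alpha_2&=3p_3+p_4-10p_5,\\
\alpha_3&=-p_1+2p_3+3p_4-10p_5, & \alpha_4&=p_2-2p_3+p_4-10p_5,\\
\alpha_5&=-p_5, & \alpha_6&=99p_1+101p_2+502p_3+204p_4+596p_5+p_6 .
\end{aligned}$$

Table 2 can be checked from these formulas. We extend $\mathcal B_k$ and $y^k$ with period three.

| Active set | Newton point | $(p_1,\dots,p_6)$ |
|---|---|---|
| $\emptyset$ | $x^0=(-1,-1,1,1,2404,-1)$ | $(0,0,0,0,0,0)$ |
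| $\mathcal B_1=\{1,2,6\}$ | $y^1=(0,0,-100,100,3000,0)$ | $(200,200,100,0,0,1)$ |
| $\mathcal B_2=\{3,6\}$ | $y^2=(200,100,0,-100,1000,0)$ | $(100,0,0,0,0,1)$ |
| $\mathcal B_3=\{4,6\}$ | $y^3=(-400,-900,100,0,15000,0)$ | $(0,100,0,0,0,1)$ |

*Table 2: Newton points of Example 2.*

*The trajectory.* Put $u^0=x^0_+$ and $\tau_0=1$. Let $x^k$ be the point at the last breakpoint between $u^{k-1}$ and $y^k$, and let $u^k=x^k_+$. Let $s_k$ be given by (4) with $\tau=\tau_{k-1}$, and put $\tau_k=\tau_{k-1}+s_k$. This gives Table 3.

| $k$ | $s_k$ | $\tau_k\,(x_1^k,\dots,x_4^k)$ |
|---|---|---|
| $1$ | $1/100$ | $(0,0,0,2)$ |
| $3j+2$ | $2h/100$ | $(4h,2h,0,0)$ |
| $3j+3$ | $h/100$ | $(0,-7h,h,0)$ |
| $3j+4$ | $h/100$ | $(0,0,0,h)$ |

*Table 3: Rescaled iterates, with $j\ge0$ and $h=2^{-j}$.*

Hence $\tau_k$ increases to $1.09$. Since $p_5(y^k)=0$, we have $\tau_kp_5(x^k)=\tau_{k-1}p_5(u^{k-1})$. The projection in step $3j+3$ lowers this product by $70h$. Starting from $p_5(u^0)=576$, the product thus decreases to $436=1.09\cdot400$.

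At all points $x^k,u^k$ with $k\ge1$ we therefore have $p_5\ge400$, $x_5>0$, $x_6=0$ and $|x_1|+\dots+|x_4|\le8$. The last two facts give

$$p_1,p_2\in[92,108],\qquad p_3\in[460,540],\qquad p_4\in[176,224].$$

Consequently $\alpha_1,\dots,\alpha_4<0<\alpha_6$ at all these points.

*The method follows this trajectory.* We use induction on $k$. By the signs just found, $x^{k-1}$ is not optimal and (3) yields $\mathcal B_k$ in iteration $k$. For $k=1$ both facts are read off from $x^0$. Case 1 fails, because $p_5(y^k_+)\le-1000$ and so

$$2J(y^k_+)\ge10^6>643395=2J(u^0)\ge 2J(u^{k-1}).$$

If $3\nmid k$, there is a single breakpoint. It is positive and $x^k$ is feasible, so Case 1a succeeds by Lemma 1. If $3\mid k$, there are two breakpoints $0<t_2<t_1$, and $z(t_2)$ is feasible. Convexity and Lemma 1 give

$$J(u^k)<J(u^k)+\alpha_2(u^k)\,x_2^k\le J(x^k)<J(z(t_2))<J(u^{k-1}).$$

Thus Case 1a selects $t_1$ and succeeds.

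The iterates converge to $\bar u=(0,0,0,0,2600,0)$, where $2J=470001$. The feasible point $(100,0,0,0,2000,0)$ has $2J=30001$, so $\bar u$ is not optimal. $\square$

**Remark 1.** Many experiments in [11] start from $\mathcal A=\mathcal N$. To cover this start, add a variable $x_7$ and add the square of $p_7=x_6+x_7-3\cdot10^6$ to $2J$. Then $\alpha(0)<0$, so the first iteration has $\mathcal B=\emptyset$, and Case 1 accepts it. From there the first six components follow Example 2. Indeed, $p_7$ vanishes at the Newton points and equals $1/\tau_k$ at $u^k$ and, for $k\ge1$, at $x^k$. So the new term only increases $\alpha_6$ and adds one to $2J(u^0)$, and $x_7$ stays positive.

## 3 Properties of consecutive combinatorial SN Updates

In Example 2 each of the first four variables is repeatedly released, filled and emptied. We now describe this pattern in general.

Let $\mathcal Z$ be a finite set, whose elements we call *registers*. A *schedule* is a periodic sequence $(y^k_{\mathcal Z})_{k\in\mathbb Z}$ in $\mathbb R^{\mathcal Z}$ with two properties:

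- Every $y^k_{\mathcal Z}$ has a negative component.
- For every $i\in\mathcal Z$, the sequence $(y^k_i)_k$ is a concatenation of *blocks* with sign pattern $(0,+,\dots,+,-)$, each containing at least one positive entry.

We put

$$\mathcal Z_k=\{i\in\mathcal Z:y_i^k=0\}=\{i\in\mathcal Z:y_i^{k-1}<0\}.$$

A vector $a\ge0$ is *ready for step $k$* if it is zero on $\mathcal Z_k$ and positive on $\mathcal Z_{k+1}$. Given $a^0$ ready for step 1, define for $k\ge1$

$$s_k=\max_{i\in\mathcal Z_{k+1}}\frac{a_i^{k-1}}{|y_i^k|},\qquad \hat a^k=a^{k-1}+s_ky^k_{\mathcal Z},\qquad a^k=\hat a^k_+ . \tag{5}$$

By induction $s_k>0$ and $a^k$ is ready for step $k+1$, since every negative entry of a block follows a positive one.

Now let $\mathcal N$ be partitioned into $\mathcal Z$, a set $\mathcal S$ of variables meant to stay active, and a set $\mathcal F$ of variables meant to stay free. Suppose that the vectors of a schedule are the $\mathcal Z$-parts of the Newton points

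$$y^k=KKT(\mathcal B_k),\qquad \mathcal B_k=\mathcal Z_k\cup\mathcal S,$$

and that $y^k_{\mathcal F}>0$ for all $k$. In this situation we call $\bar u$ a *trap* if

$$\bar u_{\mathcal Z\cup\mathcal S}=0,\qquad\bar u_{\mathcal F}>0,\qquad\alpha_{\mathcal Z}(\bar u)<0,\qquad J(y_+^k)>J(\bar u)\ \text{ for all }k. \tag{6}$$

We write $U_\delta=\{v\in\mathbb R^n: v_{\mathcal S}=0,\ \|v-\bar u\|\le\delta\}$.

**Lemma 3.** *Let $\bar u$ be a trap. Every sufficiently small $\delta>0$ has the following properties.*

*(a) We have $v_{\mathcal F}>0$ and $\alpha_{\mathcal Z}(v)<0$ for all $v\in U_\delta$.*

*(b) If an iteration has $u\in U_\delta$ and $\mathcal B=\mathcal B_k$, and $u_{\mathcal Z}$ is ready for step $k$, then Case 1 fails and Case 1a succeeds. The last breakpoint is the unique minimizer in Case 1a.*

*The choice of $\delta$ depends only on the restriction of $J$ to $\{x_{\mathcal S}=0\}$, up to a constant. The same $\delta$ works for all sufficiently small perturbations of $(Q,q)$.*

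*Proof.* The points $\bar u$ and $y^k$ are distinct and vanish on $\mathcal B_k$. Hence

$$\alpha(\bar u)^\top(y^k-\bar u)=-(y^k-\bar u)^\top Q(y^k-\bar u)<0.$$

There are only finitely many different $y^k$. So there is $\delta_0>0$ such that, for all $v,w\in U_{\delta_0}$ and all $k$,

$$v_{\mathcal F}>0,\qquad \alpha_{\mathcal Z}(v)<0,\qquad J(y^k_+)>J(v),\qquad\alpha(v)^\top(y^k-w)<0. \tag{7}$$

For $\delta\le\delta_0$ this proves (a) and the failure of Case 1.

The breakpoints in (b) satisfy $0<t_i\le\delta/|y^k_i|$. For small $\delta$, the points $z(t)$ and $z(t)_+$ therefore lie in $U_{\delta_0/2}$ for all $t$ up to the last breakpoint $\bar t$. At every $t\in(0,\bar t)$ that is not a breakpoint,

$$\frac{d}{dt}J(z(t)_+)=\alpha(z(t)_+)^\top(y^k-u)-\sum_{i:\,z_i(t)<0}\alpha_i(z(t)_+)\,(y_i^k-u_i).$$

The first term is negative by (7). Each index in the sum lies in $\mathcal Z$ and has $y_i^k<0$, so each summand is a product of two negative numbers. Thus $J(z(t)_+)$ is strictly decreasing on $[0,\bar t]$, which proves (b).

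The argument uses $J$ only on $\{x_{\mathcal S}=0\}$. Under small perturbations the $y^k$ move continuously and keep their sign patterns, and the strict inequalities (7) persist on the compact set $U_{\delta_0}$. This gives the last two claims. $\square$

Fix such a $\delta$ and a number $M\ge\delta+\max_k\|y^k-\bar u\|$. The next lemma shows that near a trap the method executes the recursion (5).

**Lemma 4.** *Consider a configuration with feasible point $u^0$ for which (3) yields $\mathcal B_1$. Suppose that $a^0=u^0_{\mathcal Z}$ is ready for step 1 and that the numbers $s_k$ from (5) satisfy*

$$\|u^0-\bar u\|+M\sum_{k\ge1}s_k\le\delta. \tag{8}$$

*Let $x^k,u^k$ denote the subsequent iterates and put $\tau_k=1+s_1+\dots+s_k$. If $\alpha_{\mathcal S}(x^j)\ge0$ for $1\le j<k$, then:*

*(a) Iteration $k$ is a combinatorial SN Update with active set $\mathcal B_k$.*

*(b) We have $x^k_{\mathcal Z}=\hat a^k/\tau_k$ and $x^k,u^k\in U_\delta$.*

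*(c) The next set produced by (3) is $\mathcal Z_{k+1}\cup\{i\in\mathcal S:\alpha_i(x^k)\ge0\}$.*

*If $\alpha_{\mathcal S}(x^k)\ge0$ for all $k\ge1$, then the run is infinite and $u^k$ converges to a non-optimal point of $U_\delta$.*

*Proof.* No point of $U_\delta$ is optimal, by Lemma 3(a). We prove (a)–(c) by induction, together with the bound

$$\|u^k-\bar u\|\le\|u^0-\bar u\|+M(s_1+\dots+s_k).$$

At the beginning of iteration $k$ we have $u^{k-1}\in U_\delta$ and $u^{k-1}_{\mathcal Z}=a^{k-1}/\tau_{k-1}$, and (3) yields $\mathcal B_k$. Lemma 3 gives (a). Lemma 1 shows that the step length is $s_k/\tau_k$ and that

$$\tau_kx^k=\tau_{k-1}u^{k-1}+s_ky^k.$$

This gives the formula in (b) and the estimate $\|x^k-u^{k-1}\|\le Ms_k$. Projection does not increase the distance to a feasible point, so the bound and the rest of (b) follow.

Outside $\mathcal B_k$, the point $x^k$ is nonpositive exactly where $y^k$ is negative, that is, on $\mathcal Z_{k+1}$. All indices in $\mathcal Z_k$ are released, since $\alpha_{\mathcal Z}(x^k)<0$. This proves (c). Finally, the distances $\|u^k-u^{k-1}\|\le Ms_k$ are summable. $\square$

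As a first application, Example 2 does not depend on the exact values of its data.

**Theorem 5.** *For $n=6$ there is a nonempty open set of data $(Q,q)$ with $Q\succ0$ on which counter-free MSNa and MSNb, started from $\mathcal A=\emptyset$, perform infinitely many consecutive combinatorial SN Updates and converge to a non-optimal point. The same holds for $n=7$ and the start $\mathcal A=\mathcal N$.*

*Proof.* The limit $\bar u$ in Example 2 is a trap with $\mathcal Z=\{1,2,3,4\}$, $\mathcal S=\{6\}$ and $\mathcal F=\{5\}$. Choose $\delta$ and $M$ that work for all nearby data, with $\delta$ so small that also $\alpha_6>0$ on $U_\delta$.

Let $k\equiv1\pmod 3$. For nearby data, three steps of (5) take $a^k=(0,0,0,h)$ to $(0,0,0,\vartheta h)$, by the sign patterns of the Newton points. The factor $\vartheta$ does not depend on $h$. It depends continuously on the data and equals $1/2$ in the example. Hence the sum of all subsequent $s_j$ is at most $Ch$, with one constant $C$ for all nearby data.

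Fix $k\equiv1\pmod3$ so large that the unperturbed run satisfies

$$\|u^k-\bar u\|+MCu_4^k<\delta.$$

In the first $k$ iterations, and in the formation of the next active set, all decisions rest on strict inequalities. The only exception is that the component defining the chosen breakpoint equals zero, and this holds for any data. So for nearby data the decisions are the same and the displayed inequality persists. Lemma 4, with the index shifted by $k$, completes the proof for $n=6$. The same argument applies to Remark 1 with $\mathcal F=\{5,7\}$. $\square$

## 4 Universal computation by the combinatorial line search

The step size in (5) is a maximum of positive linear combinations of earlier step sizes. We first encode a machine in a recurrence of this type. We then realize the recurrence by a schedule, and the schedule by a quadratic function. All numbers chosen in this section are rational.

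### 4.1 A recurrence with positive coefficients

A *Minsky machine* has finitely many cells holding nonnegative integers, and a finite list of instructions. An *increment* raises a cell by one and jumps to a given instruction. A *test* jumps to one instruction if a cell is zero, and otherwise lowers the cell by one and jumps to another. There is one halting instruction, which we let repeat itself forever.

We use the following classical result [13, 14]. For every recursively enumerable $E\subseteq\{0,1,2,\dots\}$ there is a Minsky machine that, started with $m$ in its first cell and zero in the others, reaches the halting instruction exactly if $m\in E$.

Fix $E$ and such a machine, and put $\xi=2^{-m}$.

**Lemma 6.** *There are an integer $P\ge2$ and coefficients $g_{j,l}$, independent of $m$ and $P$-periodic in $j$, with the following property. For every $m$ there are numbers $v_j\in[0,1]$, $j\ge-2P$, with*

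$$v_j=\max\Big(0,\sum_{l=1}^{2P}g_{j,l}\,v_{j-l}\Big)\qquad(j\ge0).$$

*The values $v_j$ with $j<0$ are affine functions of $\xi$. For $t\ge1$, the value $v_{tP-1}$ is $1$ if the machine has halted within $t$ steps, and $0$ otherwise.*

*Proof.* Describe a state of the machine by the constant $o=1$, by numbers $r_c=2^{-(\text{content of cell }c)}$, and by indicators $b_i\in\{0,1\}$ of the current instruction. For each non-halting instruction $i$, acting on cell $c$, put

$$\mu_i=\max(0,\ r_c+b_i-o),\qquad\nu_i=\max(0,\ 2r_c+b_i-2o).$$

Then $\mu_i=b_ir_c$. Moreover $\nu_i=1$ if $i$ is current and cell $c$ is zero, and $\nu_i=0$ otherwise.

The next state has the same $o$, and

$$r_c^{\rm new}=r_c-\tfrac12\sum_{i\text{ increments }c}\mu_i+\sum_{i\text{ tests }c}(\mu_i-\nu_i).$$

The new indicator of an instruction is a sum over the jumps leading to it. An increment or the halting instruction contributes $b_i$. The zero branch of a test contributes $\nu_i$, and the other branch contributes $b_i-\nu_i$. All these linear expressions have nonnegative values, so taking the maximum with zero does not change them.

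For each machine step, list the $\mu_i$ and $\nu_i$ and then the new state, with the halting indicator last. Let $P$ be the length of this list, and place the list for step $t$ in positions $(t-1)P,\dots,tP-1$. Place the initial state in the corresponding positions among $-P,\dots,-1$, and set all other $v_j$ with $j<0$ to zero. Only the initial value $r_1=\xi$ depends on $m$. $\square$

Put $L=8P$ and $\kappa(k)=2\lfloor k/2\rfloor-L/2$. Note that $\kappa(k)$ is even. All congruences below are modulo $L$.

**Lemma 7.** *There are $\rho\in(0,\tfrac14]$ and positive coefficients $c_{k,j},c'_{k,j}$ for $\kappa(k)\le j<k$, all independent of $m$, with the following property. The coefficients are invariant under $(k,j)\mapsto(k+L,j+L)$, and for every $m$ there are positive numbers $\sigma_k$, $k\ge-L/2$, such that*

$$\sigma_k=\max\Big(\sum_{j=\kappa(k)}^{k-1}c_{k,j}\sigma_j,\ \sum_{j=\kappa(k)}^{k-1}c'_{k,j}\sigma_j\Big)\qquad(k\ge0) \tag{9}$$

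*and:*

*(a) $\rho\sigma_{k-1}\le\sigma_k\le\frac12\sigma_{k-1}$ for all $k>-L/2$.*

*(b) The values $\sigma_k$ with $k\le0$ are affine functions of $\xi$.*

*(c) We have $m\in E$ exactly if $\sigma_k>\rho\sigma_{k-1}$ for some $k\ge1$ with $k\equiv-1$.*

*Proof.* We represent $v_j$ as a difference $\tilde\sigma_{2j+1}-\tilde\sigma_{2j}$. For $-2P\le j<0$ put

$$\tilde\sigma_{2j}=1+\sum_{i=-2P}^{j-1}v_i,\qquad\tilde\sigma_{2j+1}=\tilde\sigma_{2j}+v_j.$$

For $j\ge0$ write

$$2\sum_{l=1}^{2P}g_{j,l}\big(\tilde\sigma_{2(j-l)+1}-\tilde\sigma_{2(j-l)}\big)=\Pi_j-\Pi_j',$$

where $\Pi_j$ and $\Pi'_j$ are linear forms in $\tilde\sigma_{2j-4P},\dots,\tilde\sigma_{2j-1}$. By adding a common form to both, we arrange that all their coefficients are at least one and $P$-periodic in $j$. Define

$$\tilde\sigma_{2j}=\Pi_j',\qquad\tilde\sigma_{2j+1}=\tfrac12\tilde\sigma_{2j}+\tfrac12\max(\Pi_j,\Pi_j').$$

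Induction gives $\tilde\sigma_{2j+1}-\tilde\sigma_{2j}=\frac12\max(0,\Pi_j-\Pi'_j)=v_j$. It also shows that $\tilde\sigma$ is nondecreasing and at least one. If $C\ge2$ bounds the coefficient sums of all $\Pi_j$ and $\Pi'_j$, then $\tilde\sigma_k\le C\tilde\sigma_{k-1}$ for all $k>-L/2$.

Put $\rho=1/(2C)$ and $\sigma_k=\rho^k\tilde\sigma_k$. This gives (9), with two equal forms for even $k$, and it gives (a). Claim (b) holds because $\tilde\sigma_0$ is linear in the earlier values. For $k=tL-1$ we have $\sigma_k-\rho\sigma_{k-1}=\rho^kv_{4tP-1}$, which proves (c). $\square$

### 4.2 Definition of the schedule

In this subsection and the next, all vectors belong to $\mathbb R^{\mathcal Z}$ and we omit the subscript $\mathcal Z$. Put $D=1+1/\rho$ and $R=2DL\rho^{-L}+1$. The schedule has period $L$ and consists of the following registers.

**Computing registers.** For each $r\in\{0,\dots,L-1\}$ there is a register with the *working block*

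$$(0,\ c_{r,\kappa(r)},\dots,c_{r,r-1},\ -1)$$

in positions $\kappa(r)-1,\dots,r$. A second register has the same block with $c'$ in place of $c$. A working block has at most $L/2+3$ entries, so at least five positions of the period remain. They are filled by the block $(0,1,\dots,1,-R)$.

**Pairs.** Let $d$ be an $L$-periodic sequence with $d_r=0$ and $|d_k|<D$ for all $k$. A *pair of type $(r,d)$* consists of two registers $i,i'$. Register $i'$ has the block $(0,D,\dots,D,-R-D)$ of length $L$, beginning in position $r$. Register $i$ has $y_i^k=y_{i'}^k+d_k$, and hence the same sign pattern. We call $x_i-x_{i'}$ the *difference* of the pair. We use $L+2$ pairs.

- For each $r\in\{0,\dots,L-1\}$ there is a *clock pair* of type $(r,d)$, with $d_k=-1$ for $k\not\equiv r$. Let $\lambda_r(x)$ be one plus its difference.
- The *first test pair* has type $(0,d)$, with $d_k=-1/\rho$ for $k\equiv-1$ and $d_k=0$ otherwise.
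- The *second test pair* has type $(1,d)$, with $d_k=1$ for $k\equiv-2$, $d_k=-2$ for $k\equiv0$, and $d_k=0$ otherwise.

Let $T(x)$ be the sum of the differences of the two test pairs. The function $\lambda_r$ depends only on the components in $\mathcal Z_r$, and

$$\lambda_r(y^k)=\begin{cases}1,&k\equiv r,\\0,&k\not\equiv r,\end{cases}\qquad T(y^0)=-2. \tag{10}$$

All blocks other than working blocks are called *idle*. Their positive entries are at most $2D$, and their negative entries are at most $-R$.

**The initial vector.** If $y_i^0<0$, put $a_i^0=0$. Otherwise consider the block of register $i$ that contains position $0$. It ends in a position $k\ge1$. Put

$$a_i^0=\sigma_0\quad\text{if the block is idle},\qquad a_i^0=\sum_{j=\kappa(k)}^{0}y_i^j\sigma_j\quad\text{if it is working}.$$

The last sum is not empty, because the zero entry of a working block has an odd position. Thus $a^0$ vanishes exactly on $\mathcal Z_1$ and is ready for step 1. By Lemma 7(b) we can write $a^0=a'+\xi a''$ with $a',a''$ independent of $m$.

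**Lemma 8.** *The recursion (5) started from $a^0$ has $s_k=\sigma_k$ for all $k\ge1$. Moreover, $T(\hat a^k)<0$ holds exactly if $k\equiv-1$ and $\sigma_k>\rho\sigma_{k-1}$.*

*Proof.* Assume that $s_j=\sigma_j$ for $1\le j<k$, and consider the blocks ending in position $k$. Exactly two of them are working blocks. Their registers have $y_i^k=-1$, and their contents $a_i^{k-1}$ are the two sums in (9).

For an idle block, $a_i^{k-1}$ is a sum of at most $L$ terms. Each term is at most $2D\sigma_j$ for some $j$ with $\max(0,k-L)\le j<k$. Lemma 7(a) gives

$$\frac{a_i^{k-1}}{|y_i^k|}\le\frac{2DL\rho^{-L}}{R}\,\sigma_k<\sigma_k.$$

Hence $s_k=\sigma_k$.

The two registers of a pair start with equal contents, and the projection changes them only at the end of a block. So the difference of a pair at $\hat a^k$ is $\sum d_j\sigma_j$, summed over the positions $1\le j\le k$ of the block containing $k$. Therefore

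$$T(\hat a^k)=\begin{cases}\sigma_k,&k\equiv-2,\\ \sigma_{k-1}-\sigma_k/\rho,&k\equiv-1,\\ \sigma_{k-2}-2\sigma_k,&k\equiv0,\\ 0,&\text{otherwise.}\end{cases}$$

The third value is positive by Lemma 7(a), and the claim follows. $\square$

### 4.3 A quadratic function with prescribed Newton points

We add a variable $\theta$ whose multiplier will be $T$. By Lemma 8, it can only be released in an iteration whose active registers are $\mathcal Z_0$. The next lemma makes the $y^k$ Newton points and ensures that this release leads directly to the optimum.

**Lemma 9.** *There are a strictly convex quadratic function $G(x,\theta)$ on $\mathbb R^{\mathcal Z}\times\mathbb R$ and a vector $x^*$, both independent of $m$, such that:*

*(a) $\partial_iG(y^k,0)=0$ for all $k$ and all $i\in\mathcal Z\setminus\mathcal Z_k$.*

*(b) $G(x,0)\ge0$ and $\partial_\theta G(x,0)=T(x)$ for all $x$.*

*(c) For $i\in\mathcal Z_0$ we have $x_i^*=0$ and $\partial_iG(x^*,1)>0$. For $i\in\mathcal Z\setminus\mathcal Z_0$ we have $x_i^*>0$ and $\partial_iG(x^*,1)=0$. Also $\partial_\theta G(x^*,1)=0$.*

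*Proof.* Let $\eta\ge0$ be a parameter and put

$$\chi(x)=\sum_{i\in\mathcal Z_0}x_i,\qquad T_\eta=T-\eta\chi,\qquad\gamma_r=T_\eta(y^r)+1,\qquad\zeta=T_\eta+1-\sum_{r=0}^{L-1}\gamma_r\lambda_r .$$

By (10), $\zeta$ vanishes at every $y^k$. Since $\chi(y^0)=0$, we have $\gamma_0=-1$.

We choose $x^*$ with

$$\lambda_r(x^*)=-\gamma_r\quad(0\le r<L),\qquad\zeta(x^*)=-1. \tag{11}$$

Put $x^*_i=0$ on $\mathcal Z_0$, which gives $\lambda_0(x^*)=1=-\gamma_0$. Put $x_i^*=1$ for the computing registers outside $\mathcal Z_0$. The remaining registers form the clock pairs with $r\ne0$ and the second test pair. The equations for $\lambda_r$ prescribe the differences of these clock pairs. The equation for $\zeta$ then prescribes the difference of the second test pair. We realize a prescribed difference $\Delta$ by the values $1+\max(\Delta,0)$ and $1+\max(-\Delta,0)$. So $x^*$ has the signs required in (c) and depends continuously on $\eta$.

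The affine map $(\lambda_0,\dots,\lambda_{L-1},\zeta)$ sends $y^0,\dots,y^{L-1}$ to the first $L$ unit vectors, and it sends $x^*$ to a vector with last entry $-1$. These images are affinely independent. Hence the affine hull $V$ of $y^0,\dots,y^{L-1},x^*$ has dimension $L$ for every $\eta$, and the map is injective on $V$. Define

$$G(x,\theta)=\tfrac12\sum_{r=0}^{L-1}\big(\lambda_r(x)+\gamma_r\theta\big)^2+\tfrac12\big(\zeta(x)+\theta\big)^2+\tfrac12(\theta-1)^2+\tfrac12\operatorname{dist}(x,V)^2+\eta\,\theta\chi(x).$$

Let first $\eta=0$. A null direction of the Hessian has no $\theta$-component, is parallel to $V$, and leaves all $\lambda_r$ and $\zeta$ unchanged. By injectivity it is zero, so $G$ is strictly convex. The coefficients of $G$ depend continuously on $\eta$, because $V$ has constant dimension. We may therefore fix a rational $\eta>0$ for which $G$ is still strictly convex. Its coefficients are then rational.

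We have $\nabla_xG(y^r,0)=\nabla\lambda_r$ for $0\le r<L$, which proves (a). The function $G(x,0)$ is a sum of squares, and

$$\partial_\theta G(x,0)=\sum_r\gamma_r\lambda_r(x)+\zeta(x)-1+\eta\chi(x)=T(x).$$

This proves (b). By (11), all squares in $G$ vanish at $(x^*,1)$. The gradient there is $(\eta\nabla\chi,\ \eta\chi(x^*))=(\eta\nabla\chi,0)$, which proves (c). $\square$

### 4.4 The complete problem

Five more variables create a trap and place the starting point next to it. The variables are now $x_{\mathcal Z}$ together with

$$\mathcal S=\{\theta,\omega_1,\omega_2,\omega_3\},\qquad\mathcal F=\{f_1,f_2\}.$$

Let $w^0$ be the unconstrained minimizer of $G$. For a parameter $\varepsilon\in(0,1]$ put

$$w^2=(a',0),\qquad w^3=(a'',0),\qquad w^1=-w^0-w^2-w^3,\qquad\beta=(1,\ 1+\varepsilon,\ 1+\varepsilon\xi).$$

The objective is

$$J=G\Big((x_{\mathcal Z},\theta)+\sum_{j=1}^3\omega_jw^j\Big)+\frac K2\sum_{j=1}^3(\omega_j+\beta_j)^2+\tfrac12\varphi^2+\tfrac12\psi^2, \tag{12}$$

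where

$$\varphi=H_1-f_1-W\sum_{i\in\mathcal Z}x_i+\sum_{j=1}^3\omega_j,\qquad\psi=f_2-H_2+\sum_{j=1}^3\omega_j .$$

The function (12) is strictly convex, because the argument of $G$ together with $\omega$, $\varphi$ and $\psi$ forms a system of affine coordinates.

The positive constants $K,W,H_1,H_2$ are chosen in this order, independently of $\varepsilon$ and $m$:

1. $K>|\nabla G(0,0)^\top w^j|$ and $K>|\nabla G(x^*,1)^\top w^j|$ for $j=1,2,3$.
2. $3W>\partial_iG(0,0)$ for all $i\in\mathcal Z$, and $W^2>2G(0,0)+18$.
3. $H_1$ exceeds $3$, $W\sum_{i\in\mathcal Z}x_i^*$, and $W\sum_{i\in\mathcal Z}y_i^k$ for all $k$.
4. $H_2=H_1+3K$.

The parameters $\varepsilon$ and $\xi$ enter (12) only through a constant and through terms linear in $\omega$. So the Hessian does not depend on them. Up to a constant, neither does the restriction of $J$ to $\{\omega=0\}$.

### 4.5 Termination analysis

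**The optimal solution.** Let $x^{\rm opt}$ be given by $x_{\mathcal Z}=x^*$, $\theta=1$, $\omega=0$ and $\varphi=\psi=0$. Its components $f_1,f_2$ are positive and have zero multipliers. The multiplier of $\omega_j$ is $\nabla G(x^*,1)^\top w^j+K\beta_j>0$. With Lemma 9(c), this shows that $x^{\rm opt}$ is optimal and strictly complementary for every $m$, and that

$$x^{\rm opt}=KKT(\mathcal Z_0\cup\{\omega_1,\omega_2,\omega_3\}). \tag{13}$$

**The trap.** Extend each $y^k_{\mathcal Z}$ to a point $y^k$ by $\theta=0$, $\omega=0$ and $\varphi=\psi=0$. Then $y^k=KKT(\mathcal Z_k\cup\mathcal S)$ by Lemma 9(a), and $y^k_{\mathcal F}>0$.

Let $\bar u$ have $f_1=H_1-3$, $f_2=H_2+3$ and all other components zero. At $\bar u$ we have $\varphi=\psi=3$, and so

$$\alpha_i(\bar u)=\partial_iG(0,0)-3W<0\qquad(i\in\mathcal Z).$$

Each $y^k$ has a register equal to $-1$, so $\varphi(y^k_+)\le-W$. By Lemma 9(b),

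$$J(y^k_+)-J(\bar u)\ge\tfrac12W^2-G(0,0)-9>0.$$

Thus $\bar u$ is a trap, and $\delta$ and $M$ from Section 3 can be chosen independently of $\varepsilon$ and $m$.

The multiplier of $\omega_j$ at $\bar u$ is $\nabla G(0,0)^\top w^j+K\beta_j+6>6$. Also $J(0)-J(\bar u)=\frac12(H_1^2+H_2^2)-9>0$. Since the Hessian is fixed, we can take $\delta$ so small, still independently of $\varepsilon$ and $m$, that

$$\alpha_{\omega_j}(v)>0\quad(j=1,2,3),\qquad J(v)<J(0)\qquad\text{for all }v\in U_\delta. \tag{14}$$

**The start.** The unconstrained minimizer $x^0$ of (12) has $\omega=-\beta$, $\varphi=\psi=0$ and

$$(x^0_{\mathcal Z},\theta)=w^0+\sum_j\beta_jw^j=(\varepsilon a^0,0).$$

As $\varepsilon\to0$, the point $u^0=x^0_+$ tends to $\bar u$, uniformly in $m$.

The recursion (5) is positively homogeneous. By Lemma 8, it has step sizes $\varepsilon\sigma_k$ when started from $\varepsilon a^0$. Their sum is at most $\varepsilon\sigma_0$ by Lemma 7(a), and $\sigma_0$ is bounded in $m$ by Lemma 7(b). We can therefore fix one rational $\varepsilon>0$ such that (8) holds for all $m$.

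If the method starts from $\mathcal A=\emptyset$, its first configuration is $(\emptyset,x^0)$, and (3) yields $\mathcal B_1=\mathcal Z_1\cup\mathcal S$.

If it starts from $\mathcal A=\mathcal N$, then $x=0$. The multipliers there are

$$\alpha_i=\partial_iG(0,0)-WH_1<0\quad(i\in\mathcal Z),\qquad\alpha_{f_1}=-H_1,\qquad\alpha_{f_2}=-H_2,$$

$$\alpha_{\omega_j}=\nabla G(0,0)^\top w^j+K\beta_j+H_1-H_2<0,\qquad\alpha_\theta=T(0)=0.$$

So the first iteration has $\mathcal B=\{\theta\}$, with Newton point $x^0$. Case 1 accepts it by (14). Since $\alpha(x^0)=0$, rule (3) then yields $\mathcal B_1$ as before.

**The run.** For both starts, Lemma 4 applies from $u^0$. Let $\hat a^k$ be as in Lemma 8. As long as all of $\mathcal S$ has stayed active, we have $x^k_{\mathcal Z}=\varepsilon\hat a^k/\tau_k$. The multipliers of the $\omega_j$ are positive by (14), and Lemma 9(b) gives

$$\alpha_\theta(x^k)=\frac{\varepsilon}{\tau_k}\,T(\hat a^k).$$

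Let $m\notin E$. By Lemmas 7(c) and 8 this multiplier is never negative. The run is infinite, and $u^k$ converges within $U_\delta$. The feasible part of $U_\delta$ is compact and does not contain $x^{\rm opt}$. On this set $J-J(x^{\rm opt})$ does not depend on $m$, so it has a positive lower bound independent of $m$.

Let $m\in E$. Then there is a first $k$ with $\alpha_\theta(x^k)<0$, and $k\equiv-1$. By Lemma 4(c) the next active set is $\mathcal Z_0\cup\{\omega_1,\omega_2,\omega_3\}$. Its Newton point is $x^{\rm opt}$ by (13). Case 1 accepts this point, and the method stops.

Finally, the only non-constant term of (12) that depends on $m$ is $K\varepsilon\,2^{-m}\omega_3$. We divide $J$ by $K\varepsilon$ and number $\omega_3$ last. This proves our main result.

**Theorem 10.** *For every recursively enumerable set $E\subseteq\{0,1,2,\dots\}$ there are a dimension $n$, a rational matrix $Q\succ0$, a rational vector $q^0$ and a number $\Gamma>0$ with the following properties. The problems (1) with*

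$$q=q^0+2^{-m}e_n,\qquad m=0,1,2,\dots,$$

*have a common, strictly complementary solution $x^{\rm opt}$. Apply counter-free MSNa or MSNb in exact arithmetic, starting from $\mathcal A=\emptyset$ or from $\mathcal A=\mathcal N$.*

*(a) If $m\in E$, the method terminates at $x^{\rm opt}$.*

*(b) If $m\notin E$, the method runs forever. Its feasible iterates converge and satisfy $J(u^k)\ge J(x^{\rm opt})+\Gamma$.*

*All iterations are combinatorial SN Updates, except for the last one in case (a) and the first one when the start is $\mathcal N$.*

**Corollary 11.** *There is a rational matrix $Q\succ0$ such that the following holds for counter-free MSNa and MSNb, with either of the two starts. No algorithm decides, given a rational $q$, whether the method terminates. Nor does any algorithm decide whether its objective values reach or converge to the optimal value. No computable function of $q$ bounds the number of consecutive combinatorial SN Updates in the runs that terminate.*

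*Proof.* Apply Theorem 10 to a recursively enumerable set $E$ that is not decidable. The first two claims are immediate. Suppose that $B(q)$ were a computable bound as in the third claim. Then we could decide whether $m\in E$ by carrying out at most $B(q)+2$ iterations in rational arithmetic. $\square$

Two remarks delimit these results.

**Remark 2.** Theorem 11 of [11] concerns the basic method MSN, which has no Case 1a, so it does not conflict with our results. With a counter, MSNa and MSNb follow the runs above until the counter intervenes. On the problems of Theorem 5 they exhaust any prescribed limit, although they only alternate between three active sets.

**Remark 3.** In floating point arithmetic the decrease in Example 2 eventually falls below the rounding error, and we make no claim about the run from then on. Unlike Theorem 5, Theorem 10 makes no claim about perturbed data. Its proof also uses the convention in (3), taken from [11], that an active variable with zero multiplier stays active.

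## 5 Conclusion

The combinatorial SN Update can be accepted infinitely often in succession, and the iterates can then converge to a non-optimal point. The mechanism is that the full Newton step is rejected while all breakpoints approach zero. The line search keeps finding a decrease, so neither the continuous search nor the safeguard is ever called. The same mechanism lets the step lengths simulate any Minsky machine. Hence finite termination does not extend to counter-free MSNa and MSNb, and no decidable condition on the data characterizes the problems on which they terminate.

We have not determined the smallest dimension in which jamming occurs. It would also be useful to know for which bounds on the condition number of $Q$ the counter can be omitted.
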